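# Sharp concentration for the limit of random block coordinate primal-dual methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random block coordinate method of Staudigl and Jacquot converges almost surely to a solution of a possibly inconsistent convex program, and its dual variables serve as prices. When solutions or multipliers are not unique, the limit can depend on the order in which blocks are drawn. We determine how strong this dependence can be. We prove a concentration inequality for Lipschitz functions of the trajectory and of its limit. It is independent of the dimension and the number of iterations, and needs neither strong convexity nor an error bound. In a market with $p$ bounded aggregators and normalised step size $\tau$, each limiting price fluctuates by $O(p^{-1/4}+\tau p^{-1/2})$. Polyhedral examples show that both terms are necessary.

## 1 Introduction

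We consider the convex program

$$\min_{x\in\mathcal X}\Big\{\Psi(x):=\sum_{i=1}^d\big(\phi_i(x_i)+r_i(x_i)\big)\Big\},\qquad \mathcal X:=\arg\min_{x\in\mathbb R^m}\|Ax-b\|^2. \tag{P}$$

The functions $\phi_i$ are smooth, the functions $r_i$ may encode private constraints, and $Ax=\sum_iA_ix_i\in\mathbb R^q$ couples the blocks. Staudigl and Jacquot [1] solve (P) by a primal-dual method that updates a random set of blocks in each round. Their convergence theorem says that the iterates tend almost surely to a *random variable* with values in the solution set. We ask how random this variable is. The question matters whenever the solution itself is used, and not only its objective value.

**Example 1 (Price coordination).** In the power systems application of [1, 2], one block belongs to a grid operator and the others to load aggregators with bounded feasible sets. Each round activates the operator and one aggregator drawn by lot. The dual variables are the prices at which energy is billed. Since the aggregators' costs may be linear or zero, equilibria need not be unique. One would like to know whether the lottery decides the bills.

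**Example 2 (Robust regression).** The problem of minimising $\sum_i|c_i+\langle a_i,y\rangle|$ is dual to (P) with $x_i\in[-1,1]$, costs $c_ix_i$ and constraint $\sum_ix_ia_i=0$. The multiplier is the fitted model, and the question is whether two runs give the same predictions.

### 1.1 Related methods

**Randomised primal-dual methods.** The method of [1] extends that of Luke and Malitsky [3] and is closely related to the stochastic primal-dual hybrid gradient method [4]. Almost sure convergence of such schemes is proved in [1, 3, 5, 6] by stochastic Fejér monotonicity [7]. This confines the limit, in mean square, to a ball whose radius $\Gamma$ is the initial distance to a saddle point. The radius does not shrink as blocks become more numerous.

Error bounds give rates of approach to the solution set [5], and Luke [8] studies convergence of the laws of randomised block iterations. Neither says how the limit is spread within the solution set. Paeng, Park and Ryu [9] bound the variance of the normalised iterate $z^k/k$, which carries no information about a finite limit of $z^k$.

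**Concentration for Markov chains.** Bounds that are uniform in time are known for chains that strictly contract a transport distance [10, 11, 12, 13]. A chain with two absorbing states cannot have this property, and here every saddle point is absorbing. From this literature we borrow Marton's method [10] of coupling a process, step by step, with a conditioned copy of itself; see also [11, 13]. We also use the duality argument of Bobkov and Götze [14].

**The exponent $1/4$.** A non-convex function on the discrete cube that is 1-Lipschitz for the normalised Euclidean distance can fluctuate by $p^{-1/4}$. The classical example is the distance to a half-cube [15, Chapter 1]. We show that the limiting multiplier of a linear program can behave in the same way, and that infinitely many rounds of interaction cause nothing worse.

**Reproducibility.** The deviation between two runs of an optimisation method is studied in [16, 17] for inexact gradients, stochastic gradients and inexact initialisation. There it is controlled by tuning or regularising the method for a target accuracy. We analyse an unmodified method with constant steps, run to convergence.

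### 1.2 Contribution

Let $D$ bound the diameter of each randomly activated block in the metric of the algorithm. Let $\varrho$ measure the immediate effect of one such block on the prices.

1. Theorem 6 shows that every 1-Lipschitz function of the trajectory, or of its limit, is concentrated at the scale $\sqrt{D\Gamma}+\varrho\Gamma$. To our knowledge, the only general bound previously available for the limit was $O(\Gamma)$.
2. For a market with $p$ aggregators, this scale is $p^{-1/4}+\tau p^{-1/2}$ (Corollary 7). It applies to each price and to each aggregator's net cost.
3. Theorem 9 gives lower bounds for the limiting price. Under independent sampling, the tail $\exp(-\Theta(ps^4))$ is attained. Under the sampling of Example 1, the first term is attained up to a logarithm and the second up to a constant.

In Example 1, therefore, the influence of the lottery on the prices vanishes in large markets if $\tau=o(\sqrt p)$. It can remain of order one for admissible step sizes $\tau\asymp\sqrt p$.

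### 1.3 Organisation of this paper

Section 2 states the assumptions, and Section 3 describes the algorithm. Section 4 proves the concentration inequality. Section 5 applies it to large markets and proves the lower bounds. Two auxiliary lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation and block structure

We write $\|x\|_Q^2=\langle Qx,x\rangle$, $\Phi=\sum_i\phi_i$ and $R=\sum_ir_i$. The convex indicator function of a set $K$ is $\mathbb I_K$. Relative entropy is denoted by $\mathrm{KL}$, and symmetric difference by $\triangle$.

Each $r_i$ is proper, convex and lower semi-continuous. The function $\Phi$ is convex and differentiable. For some block diagonal $\Lambda\succeq0$, it satisfies

$$\Phi(x')\le\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\tfrac12\|x'-x\|_\Lambda^2 .$$

Cocoercivity of $\nabla\Phi$ and Young's inequality give, for all $x,x',\Delta$,

$$-\langle x-x'+\Delta,\ \nabla\Phi(x)-\nabla\Phi(x')\rangle\le\tfrac14\|\Delta\|_\Lambda^2. \tag{1}$$

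### 2.2 On saddle points

Let $\bar b$ be the projection of $b$ onto the range of $A$, so that $\mathcal X=\{x:Ax=\bar b\}$. A *saddle point* is a pair $(x^*,\lambda^*)$ with $Ax^*=\bar b$ and $-A^\top\lambda^*\in\partial\Psi(x^*)$.

**Assumption 1.** A saddle point exists.

### 2.3 Random sampling

A sampling is a random set $\mathcal I$ of blocks, with law $\mu$, support $\Sigma$ and marginals $\pi_i=\mathbb P(i\in\mathcal I)>0$. Let $E_I$ be the coordinate projection onto the blocks in $I$. As in [1], let $P$ be the diagonal matrix that multiplies block $i$ by $1/\pi_i$, and put

$$\Xi=\mathbb E[E_{\mathcal I}PA^\top APE_{\mathcal I}].$$

**Assumption 2.** There is $\chi\ge1$ with the following property. If $t\in[0,1]^d$ and $G:\Sigma\to\mathbb R$ satisfy $|G(I)-G(I')|\le\sum_{i\in I\triangle I'}t_i$ for all $I,I'$, then

$$\log\mathbb E\,e^{G(\mathcal I)-\mathbb EG(\mathcal I)}\le\chi\sum_i\pi_it_i^2 .$$

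This condition concerns a single round. The next lemma, proved in Appendix A, verifies it for the usual samplings, including independent activation and the sampling of Example 1.

**Lemma 1.** *Partition the blocks into groups that are sampled independently. Suppose that in each group either at most one block is drawn, with arbitrary probabilities, or a uniformly random subset of fixed size is drawn. Then Assumption 2 holds with $\chi=2$.*

## 3 The block coordinate algorithm

Fix $\sigma>0$ and a block diagonal matrix $Q\succ0$. With constant steps, Algorithm 2 of [1] reads as follows.

> **Algorithm.** Choose $x^0$ and set $y^0=\sigma(Ax^0-b)$. In round $k\ge0$, draw an independent copy $\iota_k$ of $\mathcal I$ and set
> $$x_i^{k+1}=\begin{cases}\operatorname{prox}^{Q_i}_{r_i}\big(x_i^k-Q_i^{-1}(\nabla\phi_i(x_i^k)+A_i^\top y^k)\big),&i\in\iota_k,\\ x_i^k,&i\notin\iota_k,\end{cases}$$
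> $$y^{k+1}=y^k+\sigma AP(x^{k+1}-x^k)+\sigma(Ax^{k+1}-b).$$

Here $\operatorname{prox}^{Q}_r(u)$ minimises $r+\frac12\|\cdot-u\|_Q^2$. We impose the step size condition of [1] with a strict margin, and with $\Lambda/2$ in place of $\Lambda$.

**Assumption 3.** $Q-\sigma\Xi-\frac12\Lambda\succeq\kappa Q$ for some $\kappa\in(0,1]$.

### 3.1 Reduction to the consistent case

Since $A^\top(\bar b-b)=0$, replacing $b$ by $\bar b$ leaves every $x^k$ unchanged. It subtracts the deterministic vector $(k+1)\sigma(\bar b-b)$ from $y^k$. Inconsistency thus has no effect on fluctuations, and we assume $b=\bar b$ from now on. In the inconsistent case, our statements about limiting prices refer to prices with this drift removed.

### 3.2 State and metric

The state is $z=(x,\lambda)$, where $\lambda=y-\sigma(Ax-b)$. Define

$$\Delta(z)=\operatorname{prox}_R^Q\big(x-Q^{-1}(\nabla\Phi(x)+A^\top y)\big)-x .$$

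Then $z^0=(x^0,0)$ and $z^{k+1}=T_{\iota_k}z^k$, where

$$T_Iz=\big(x+E_I\Delta(z),\ \lambda+\sigma(Ax-b)+\sigma APE_I\Delta(z)\big).$$

We use the norms

$$|x_i|_i^2=\frac{\sigma}{\pi_i}\|x_i\|_{Q_i}^2,\qquad \|z\|_W^2=\sum_i|x_i|_i^2+\|\lambda\|^2 .$$

Let $\Gamma$ be the $W$-distance from $z^0$ to the set of saddle points, and let $J=\{i:\pi_i<1\}$.

**Assumption 4.** There is $D>0$ such that, for every $i\in J$, the set $\operatorname{dom}r_i$ contains $x_i^0$ and has $|\cdot|_i$-diameter at most $D$.

Blocks that are always active may be unbounded. Finally, put

$$\varrho=\max_{i\in J}\sqrt{\sigma/\pi_i}\,\|A_iQ_i^{-1/2}\| .$$

Then

$$\Big\|\frac\sigma{\pi_i}A_i\Delta_i\Big\|\le\varrho\,|\Delta_i|_i\qquad(i\in J). \tag{2}$$

## 4 Concentration analysis

We compare an ordinary run with a run conditioned on a rare event. By a coupling argument, the two can be made to activate nearly the same blocks. A disagreement about a block costs an amount proportional to that block's pending step. The squared steps have a finite expected sum, and this keeps the total cost bounded over an infinite horizon.

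### 4.1 Lyapunov function and key estimates

Part (i) of the next lemma is a two-trajectory form of the usual energy estimate for these methods; compare [1, 4, 8]. Part (ii) is needed only for the lower bounds.

**Lemma 2.** *Let Assumption 3 hold.*

*(i) For all $z,z'$,*

$$\mathbb E\|T_{\mathcal I}z-T_{\mathcal I}z'\|_W^2\le\|z-z'\|_W^2-\kappa\sigma\|\Delta(z)-\Delta(z')\|_Q^2-\sigma^2\|A(x-x')\|^2 .$$

*(ii) Let $\bar z=(\bar x,\bar\lambda)$ and $\bar w\in\partial\Psi(\bar x)+A^\top\bar\lambda$. Put $\bar\zeta=\big(-(PQ)^{-1}\bar w,\ \sigma(A\bar x-b)\big)$. Then, for all $z$,*

$$\mathbb E\|T_{\mathcal I}z-\bar z\|_W^2\le\|z-\bar z+\bar\zeta\|_W^2+\frac\sigma\kappa\|\bar w\|^2_{Q^{-1}} .$$

*Proof.* Let $\tilde x,\Delta\in\mathbb R^m$ and $\tilde\lambda,u\in\mathbb R^q$, and put $\tilde y=\tilde\lambda+\sigma u$. Expanding the squares and using $\mathbb E[PE_{\mathcal I}]=\mathrm{Id}$ gives

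$$\begin{aligned}&\frac1\sigma\Big(\mathbb E\big\|(\tilde x+E_{\mathcal I}\Delta,\ \tilde y+\sigma APE_{\mathcal I}\Delta)\big\|_W^2-\|(\tilde x,\tilde\lambda)\|_W^2\Big)\\&\qquad=2\langle\tilde x+\Delta,Q\Delta\rangle+2\langle\tilde y,u+A\Delta\rangle-\|\Delta\|^2_{Q-\sigma\Xi}-\sigma\|u\|^2 .\end{aligned}\tag{3}$$

The definition of the proximal map gives

$$-Q\Delta(z)-A^\top y-\nabla\Phi(x)\in\partial R(x+\Delta(z)). \tag{4}$$

(i) Take $(\tilde x,\tilde\lambda)=z-z'$, $\Delta=\Delta(z)-\Delta(z')$ and $u=A\tilde x$. The two inner product terms in (3) add up to $2\langle\tilde x+\Delta,Q\Delta+A^\top\tilde y\rangle$. By (4), monotonicity of $\partial R$ and (1), this is at most $\frac12\|\Delta\|^2_\Lambda$. Assumption 3 gives the claim.

(ii) Take $(\tilde x,\tilde\lambda)=z-\bar z$, $\Delta=\Delta(z)$ and $u=Ax-b$. With $\bar u=A\bar x-b$, we have $u+A\Delta=A(\tilde x+\Delta)+\bar u$. Monotonicity and (1) now give

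$$\langle\tilde x+\Delta,Q\Delta+A^\top\tilde y\rangle\le-\langle\tilde x+\Delta,\bar w\rangle+\tfrac14\|\Delta\|_\Lambda^2 .$$

Hence (3) is at most

$$-2\langle\tilde x+\Delta,\bar w\rangle+2\langle\tilde y,\bar u\rangle-\kappa\|\Delta\|_Q^2-\sigma\|u\|^2\le-2\langle\tilde x,\bar w\rangle+2\langle\tilde\lambda,\bar u\rangle+\sigma\|\bar u\|^2+\kappa^{-1}\|\bar w\|^2_{Q^{-1}} .$$

After multiplication by $\sigma$, the first three terms on the right sum to at most $2\langle z-\bar z,\bar\zeta\rangle_W+\|\bar\zeta\|_W^2$. ∎

The following consequence is standard [7]. We include the argument because we need convergence of the prices as well.

**Lemma 3.** *Under Assumptions 1 and 3, $z^k$ converges almost surely to a saddle point $z^\infty=(x^\infty,y^\infty)$, and $y^k\to y^\infty$. Moreover,*

$$\sigma\,\mathbb E\sum_{k\ge0}\|\Delta(z^k)\|_Q^2\le\Gamma^2/\kappa, \tag{5}$$

*and $\mathbb E\|z^\infty-z^*\|_W^2\le\mathbb E\|z^k-z^*\|_W^2$ for every $k$ and every saddle point $z^*$. This holds for any deterministic initial state.*

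*Proof.* Saddle points are exactly the states with $\Delta(z)=0$ and $Ax=b$, and every $T_I$ fixes them. Apply Lemma 2(i) with $z'=z^*$. It shows that $\|z^k-z^*\|_W^2$ is a non-negative supermartingale and that (5) holds. It also shows that $\Delta(z^k)\to0$ and $Ax^k\to b$ almost surely.

Almost surely, $\|z^k-z^*\|_W$ converges for all $z^*$ in a countable dense set of saddle points, and hence for all saddle points. Since $\Delta$ is continuous, every cluster point of $(z^k)$ is a saddle point. The sequence therefore converges. The last inequality follows from Fatou's lemma. ∎

Next we couple the sampling with a perturbed sampling, following [14].

**Lemma 4.** *Let Assumption 2 hold, let $\nu$ be a probability measure on $\Sigma$, and let $t\in[0,1]^d$. There is a coupling $(I,I')$ of $\mu$ and $\nu$ with*

$$\mathbb E\sum_{i\in I\triangle I'}t_i\le\chi\sum_i\pi_it_i^2+\mathrm{KL}(\nu|\mu).$$

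*Proof.* The cost is a pseudometric on the finite set $\Sigma$. By Kantorovich–Rubinstein duality, the least expected cost equals $\mathbb E_\nu G-\mathbb E_\mu G$ for some $G$ as in Assumption 2. By the entropy inequality, this is at most $\mathrm{KL}(\nu|\mu)+\log\mathbb E_\mu e^{G-\mathbb E_\mu G}$. ∎

For a scale $s>0$, our Lyapunov function is

$$V(z,z')=\sqrt{s^2+\|z-z'\|_W^2}.$$

It is concave in the squared distance and 1-Lipschitz in the distance. Both properties are used below. Put $L=D+\varrho s$.

**Lemma 5.** *Let Assumption 4 hold, and let $x_i,x_i'\in\operatorname{dom}r_i$ for $i\in J$. For $I,I'\in\Sigma$, set $\mathcal H=\sum_{i\in I\triangle I'}|\Delta_i(z')|_i$. Then*

$$V(T_Iz,T_{I'}z')\le V(T_Iz,T_Iz')+\frac Ls\,\mathcal H .$$

*Proof.* Note that $I\triangle I'\subseteq J$. We pass from $T_Iz'$ to $T_{I'}z'$ in two stages.

First change the primal part. For $i\in I\triangle I'$, the $i$-th blocks of $T_Iz$, $T_Iz'$ and $T_{I'}z'$ all lie in $\operatorname{dom}r_i$, and the last two differ by $\pm\Delta_i(z')$. The squared distance to $T_Iz$ therefore grows by at most $2D\mathcal H$. So $V$ grows by at most $D\mathcal H/s$.

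Then change the dual part. By (2), it moves by at most $\varrho\mathcal H$, and so does $V$. ∎

### 4.2 The concentration inequality

Call a random variable $F$ a *Lipschitz statistic* if it has one of the following forms:

- $F=f(z^0,\dots,z^n)$ for some $n$, where $f$ is 1-Lipschitz for the distance $\max_{k\le n}\|z^k-z'^k\|_W$;
- $F=f(z^\infty)$, where $f$ is 1-Lipschitz for $\|\cdot\|_W$.

**Theorem 6.** *Let Assumptions 1–4 hold. Every Lipschitz statistic $F$ has a median $\mathsf m$ such that, for all $s>0$,*

$$\mathbb P(|F-\mathsf m|>s)\le2\exp\left(-\frac{\kappa\,s^4}{200\,\chi\,(D+\varrho s)^2\max\{\Gamma,s\}^2}\right).$$

*Proof.* First let $F=f(z^0,\dots,z^n)$, and let $\mathsf m$ be any median. Regard $\mathcal A=\{F>\mathsf m+s\}$ as a subset of $\Sigma^n$, and suppose that it has positive probability. Let $\nu$ be $\mu^{\otimes n}$ conditioned on $\mathcal A$. Then

$$\mathcal K:=\mathrm{KL}(\nu|\mu^{\otimes n})=-\log\mathbb P(\mathcal A).$$

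Set

$$\theta=\frac{\kappa s^2}{20\chi L\max\{\Gamma,s\}^2}.$$

Then $\theta D\le1$ and $2\chi L\theta\le\kappa/3$.

*Step 1: the coupling.* We construct two runs $(z^k)$ and $(z'^k)$ from $z^0$, driven by $(\iota_k)$ and $(\iota'_k)$. Write $\Delta^k=\Delta(z^k)$ and $\Delta'^k=\Delta(z'^k)$. Let $\nu_k$ be the conditional law under $\nu$ of the $k$-th set, given $\iota'_0,\dots,\iota'_{k-1}$, and put $\mathcal K_k=\mathrm{KL}(\nu_k|\mu)$.

Given the joint past, draw $(\iota_k,\iota'_k)$ from the coupling of $\mu$ and $\nu_k$ provided by Lemma 4. Use the weights $t_i=\theta|\Delta'^k_i|_i$ for $i\in J$ and $t_i=0$ otherwise. These weights are at most $\theta D\le1$.

The sets $\iota_k$ are then i.i.d. with law $\mu$, and the sequence $(\iota_k')$ has law $\nu$. By the chain rule for relative entropy, $\mathbb E\sum_{k<n}\mathcal K_k=\mathcal K$.

Let $\mathbb E_k$ denote expectation given the joint past, and let $\mathcal H_k$ be the quantity of Lemma 5 in round $k$. Since $\sum_i\pi_i|\Delta_i|_i^2=\sigma\|\Delta\|_Q^2$,

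$$\mathbb E_k\mathcal H_k\le\chi\theta\sigma\|\Delta'^k\|_Q^2+\frac{\mathcal K_k}\theta\le2\chi\theta\sigma\big(\|\Delta^k\|_Q^2+\|\Delta^k-\Delta'^k\|_Q^2\big)+\frac{\mathcal K_k}\theta. \tag{6}$$

*Step 2: the drift.* Let $V_k=V(z^k,z'^k)$, and let $\mathsf T$ be the first $k$ with $\|z^k-z'^k\|_W>s$. On $\{k<\mathsf T\}$ we have $2V_k\le3s$. There, Jensen's inequality and Lemma 2(i) give

$$\mathbb E_kV(T_{\iota_k}z^k,T_{\iota_k}z'^k)\le\sqrt{V_k^2-\kappa\sigma\|\Delta^k-\Delta'^k\|_Q^2}\le V_k-\frac{\kappa\sigma}{3s}\|\Delta^k-\Delta'^k\|_Q^2 .$$

Combine this with Lemma 5 and (6). Since $2\chi L\theta\le\kappa/3$, the terms containing $\Delta^k-\Delta'^k$ have a non-positive sum. Thus, on $\{k<\mathsf T\}$,

$$\mathbb E_kV_{k+1}\le V_k+\frac Ls\Big(2\chi\theta\sigma\|\Delta^k\|_Q^2+\frac{\mathcal K_k}\theta\Big).$$

Only the steps of the unconditioned run remain, and (5) controls their sum. Since $V_0=s$,

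$$\mathbb EV_{\mathsf T\wedge n}-s\le\frac Ls\Big(\frac{2\chi\theta\Gamma^2}\kappa+\frac{\mathcal K}\theta\Big)\le\frac s{10}+\frac{L\mathcal K}{s\theta}. \tag{7}$$

*Step 3: separation.* The primed run has $F>\mathsf m+s$ almost surely. The other run has $F\le\mathsf m$ with probability at least $1/2$. The Lipschitz property gives $\mathbb P(\mathsf T\le n)\ge1/2$. The left side of (7) is therefore at least $(\sqrt2-1)s/2\ge s/5$, and

$$\mathcal K\ge\frac{\theta s^2}{10L}=\frac{\kappa s^4}{200\chi L^2\max\{\Gamma,s\}^2}.$$

The same argument applied to $-F$ bounds the lower tail.

*Step 4: the limit.* Let $F=f(z^\infty)$, and let $\mathsf m_n$ be a median of $f(z^n)$. Since $f(z^n)\to F$ almost surely, a subsequence of $(\mathsf m_n)$ converges to a median $\mathsf m$ of $F$. Along it, Fatou's lemma gives

$$\mathbb P(|F-\mathsf m|>s)\le\liminf_n\mathbb P(|f(z^n)-\mathsf m_n|>s).$$

The bound already proved does not depend on $n$. ∎

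The case $A=0$ is randomised proximal coordinate descent for a separable objective, and there $\varrho=0$.

## 5 Application to large markets

### 5.1 Market model

Label the blocks $0,1,\dots,p$. Block $0$ is an operator, with $\pi_0=1$, and the others are aggregators. A *$(p,\tau)$-market with constant $M\ge1$* is an instance that satisfies Assumptions 1–4 and the following conditions:

- for $i\ge1$, we have $\pi_i=\bar\pi<1$, $Q_i=\tau^{-1}\mathrm{Id}$ and $\|A_i\|\le M$, and $\operatorname{dom}r_i$ lies in the ball of radius $M$ about $0$;
- $\sigma=\bar\pi\tau/p$, and $\Gamma,\chi,\kappa^{-1}\le M$.

The formula for $\sigma$ fixes the unit of price, and gives

$$\|z\|_W^2=\sigma\|x_0\|_{Q_0}^2+\frac1p\sum_{i=1}^p\|x_i\|^2+\|\lambda\|^2 .$$

We call the sampling of Example 1 *serial*. It has $\bar\pi=1/p$ and admits step sizes $\tau$ of order $\sqrt p$.

### 5.2 Concentration of prices and bills

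**Corollary 7.** *In a $(p,\tau)$-market with constant $M$, every Lipschitz statistic $F$ has a median $\mathsf m$ with*

$$\mathbb P(|F-\mathsf m|>s)\le2\exp\Big(-\frac{p\,\min\{s^4,\ s^2/\tau^2\}}{1800\,M^6}\Big),\qquad0<s\le1 .$$

*This applies to every coordinate of $y^\infty$. It also applies to $M^{-2}C_i$, where*

$$C_i=(\phi_i+r_i)(x_i^\infty)+\langle y^\infty,A_ix_i^\infty\rangle$$

*is the net cost of aggregator $i$.*

*Proof.* Apply Theorem 6 with $D=2M/\sqrt p$ and $\varrho\le M\tau/\sqrt p$, and use $(2+\tau s)^2\le9\max\{1,\tau^2s^2\}$. Since $z^\infty$ is a saddle point, $C_i=\min_u\{(\phi_i+r_i)(u)+\langle y^\infty,A_iu\rangle\}$. This is an $M^2$-Lipschitz function of $y^\infty$. ∎

### 5.3 A market that amplifies imbalances

One might expect fluctuations of order $p^{-1/2}$ when $\tau=1$. We now build a market that turns an imbalance of that order into a price of order $p^{-1/4}$.

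Let $\tau=1$, $b=0$ and $\Phi=0$. Aggregator $i$ has the variable $x_i=(h_i,v_i)\in\mathbb R\times\mathbb R^2$, with $v_i=(\alpha_i,\beta_i)$. Define

$$v^+=(1,3),\qquad\mathcal B=[-1,1]\times[-3,3],\qquad N(v)=\max\{|\alpha|,|\beta-\alpha|\}.$$

Let $K$ be the pyramid with base $\{0\}\times\mathcal B$ and apex $(1,v^+)$.

Call $\ell\in(0,10^{-3}]$ *admissible* if $\cos(\sqrt5/\ell)=1$. Every interval $[t,2t]\subset(0,10^{-3}]$ contains an admissible number. Given an admissible $\ell$, a unit vector $a\in\mathbb R^{q-1}$, and numbers $\gamma\ge1$ and $\omega\in[0,1]$, set

$$r_i(h,v)=\gamma h+\omega\ell N(v)+\mathbb I_K(h,v),\qquad A_ix_i=(h_ia,\ \omega\alpha_i),\qquad x_i^0=(0,-v^+). \tag{8}$$

The operator's data do not depend on $\omega$. The operator does not enter the last constraint, and $r_0$ is either $0$ or $\mathbb I_{\{0\}}$. Hence $z=0$ is a saddle point. We suppose that Assumption 3 holds with $\kappa=1/4$ for all $\omega$.

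Write $\lambda=(\lambda_f,g)\in\mathbb R^{q-1}\times\mathbb R$. Let $y_f$ consist of the first $q-1$ coordinates of $y$, and let $Y$ be the last coordinate of $y^\infty$.

When $\omega=0$, an active aggregator moves to the projection of $(h_i-f^k,v_i)$ onto $K$, where $f^k=\gamma+\langle a,y_f^k\rangle$. In particular,

$$\text{it moves to }(1,v^+)\text{ if }f^k\le-50,\qquad\text{and to }(0,v_i)\text{ if }f^k\ge1. \tag{9}$$

The first claim holds because $\langle(h_i-f^k-1,\,v_i-v^+),(-1,\,v-v^+)\rangle\le-49+40<0$ for all $v\in\mathcal B$. The second holds because $\{0\}\times\mathcal B\subset K\subset[0,1]\times\mathcal B$.

For the market with $\omega=0$, let $\mathcal G_\pm$ be the event that some $\xi\in\{-1,1\}^p$, with mean $\delta=\frac1p\sum_i\xi_i$, satisfies

$$\frac1p\sum_i\|v_i^\infty-\xi_iv^+\|^2\le\Big(\frac\ell{200}\Big)^2,\qquad\frac{\ell^2}{10}\le\pm\delta\le\frac{\ell^2}5. \tag{10}$$

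**Lemma 8.** *With all other data fixed, for all sufficiently small $\omega>0$ and both signs,*

$$\mathbb P(\pm Y\ge\ell/20)\ge\tfrac12\mathbb P(\mathcal G_\pm).$$

*Proof.* *Step 1: reduction to an ideal state.* For $\omega=0$ the optimal value is zero. Every saddle point therefore has $h_i=0$, $A_0x_0=0$ and $\gamma+\langle a,\lambda_f\rangle\ge0$. It remains a saddle point when the $v_i$ are changed within $\mathcal B$. Also, $g^k=0$ throughout the run.

Let $\mathcal Z_\pm$ be the set of these saddle points with $g=0$ and $v_i=\xi_iv^+$, where $\delta$ is as in (10). On $\mathcal G_\pm$, the limit $z^\infty$ lies within $\ell/200$ of $\mathcal Z_\pm$. Hence, for a large fixed $k_0$,

$$\mathbb P\big(\operatorname{dist}_W(z^{k_0},\mathcal Z_\pm)<\ell/100\big)\ge\tfrac34\mathbb P(\mathcal G_\pm).$$

For each of the finitely many activation histories, $z^{k_0}$ is continuous in $\omega$ at $0$. So this inequality persists for small $\omega>0$.

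By the Markov property, it now suffices to prove the following. If a run starts within $\ell/100$ of a point $\bar z(0)\in\mathcal Z_\pm$, then $\mathbb P(\pm Y\ge\ell/20)\ge3/4$ for small $\omega$.

*Step 2: a reference curve.* Keep $x_0$, $\lambda_f$ and $h_i=0$ fixed. We construct a curve $\bar z(t)$, independent of $\omega$, that solves

$$-\dot v_i\in\partial(\ell N+\mathbb I_{\mathcal B})(v_i)+(g,0),\qquad\dot g=\bar\alpha:=\frac1p\sum_i\alpha_i. \tag{11}$$

For $0\le t\le1/\ell$, put

$$v_i=\xi_i(1,3-\ell t),\qquad g=\delta t.$$

Here $|g|\le\ell/5$. The vector $\xi_i(-1,1)$ is a subgradient of $N$ at $v_i$, and $(\xi_i\ell-g,0)$ is an outer normal to $\mathcal B$ at $v_i$. This proves (11). During this phase the $\alpha_i$ do not react to the price, which drifts to $\delta/\ell$.

For $1/\ell\le t\le6/\ell$, let $(g,\bar\alpha)$ solve

$$\dot g=\bar\alpha,\qquad5\dot{\bar\alpha}=-(g+\ell\delta),$$

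starting from $(\delta/\ell,\delta)$. Put

$$\alpha_i=\bar\alpha+(\xi_i-\delta)\,\frac{6-\ell t}5,\qquad v_i=\alpha_i(1,2).$$

The quantity $(g+\ell\delta)^2+5\bar\alpha^2$ is conserved. Hence $|g|\le|\delta|(\ell^{-1}+2\ell+\sqrt5)\le\ell/2$, and

$$-\xi_i\dot\alpha_i=(\ell+\xi_ig)/5\in[\ell/10,\ 3\ell/10]. \tag{12}$$

Since $\ell$ is admissible, this phase lasts a whole number of periods. At $t=6/\ell$ we therefore have $g=\delta/\ell$ and $\alpha_i=\delta$.

Put $t_1=6/\ell-2\ell$. By (12), we have $0\le\xi_i\alpha_i\le1$ on $[1/\ell,t_1]$ and $|\alpha_i|\le\ell^2$ on $[t_1,6/\ell]$. On the first of these intervals, both $\xi_i(1,0)$ and $\xi_i(-1,1)$ are subgradients of $N$ at $v_i$. With $\vartheta_i=\frac25(1+\xi_ig/\ell)\in[0,1]$,

$$\ell\xi_i(1-2\vartheta_i,\ \vartheta_i)+(g,0)=\tfrac15(\xi_i\ell+g)(1,2)=-\dot v_i .$$

So (11) holds on $[0,t_1]$, with one-sided derivatives at $t=1/\ell$.

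Let $z^\sharp$ be the state with $v_i=0$, $g=\delta/\ell$ and the same $x_0,\lambda_f,h_i$. It is a saddle point for every $\omega$, because $\ell N(v)+g\alpha\ge0$ when $|g|\le\ell$. Moreover,

$$\|\bar z(t_1)-z^\sharp\|_W\le\sqrt5\,\ell^2+2\ell^3\le3\ell^2 .$$

*Step 3: tracking.* By (11), the inclusion $K\subset[0,1]\times\mathcal B$ and the inequality $\gamma+\langle a,\lambda_f\rangle\ge0$, the vector $\bar w=-\omega\dot{\bar x}(t)$ belongs to $\partial\Psi(\bar x(t))+A^\top\bar\lambda(t)$. Since $\sigma=\bar\pi/p$, the corresponding vector in Lemma 2(ii) is $\bar\zeta=\varepsilon\dot{\bar z}(t)$, where $\varepsilon=\bar\pi\omega$.

Let $n=\lfloor t_1/\varepsilon\rfloor$ and $\mathsf d_k^2=\mathbb E\|z^k-\bar z(k\varepsilon)\|_W^2$. For $k<n$, apply Lemma 2(ii) at $\bar z((k+1)\varepsilon)$. It gives $\mathsf d_{k+1}^2\le(\mathsf d_k+e_k)^2+O(\omega^2)$, where

$$e_k=\|\bar z((k+1)\varepsilon)-\varepsilon\dot{\bar z}((k+1)\varepsilon)-\bar z(k\varepsilon)\|_W .$$

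The curve consists of two smooth pieces. Thus $e_k=O(\omega^2)$, except for at most two indices at which $e_k=O(\omega)$. By induction,

$$\mathsf d_n\le\mathsf d_0+\sum_{k<n}e_k+\sqrt{n\,O(\omega^2)}\le\ell/100+O(\sqrt\omega).$$

Lemma 3, with $z^*=z^\sharp$, now yields for small $\omega$

$$\big(\mathbb E|Y-\delta/\ell|^2\big)^{1/2}\le\ell/100+3\ell^2+O(\sqrt\omega)\le\ell/40 .$$

Since $\pm\delta/\ell\ge\ell/10$, Chebyshev's inequality completes the proof. ∎

### 5.4 Sharpness

The following bounds hold for both signs. They therefore rule out better concentration about any centre.

**Theorem 9.** *There are absolute constants $M,C,c>0$ such that, for all sufficiently large $p$, the following $(p,\tau)$-markets with constant $M$ exist. In each of them, $\Psi$ is polyhedral and $Y$ is a coordinate of $y^\infty$.*

*(i) For independent sampling with $\bar\pi=1/2$, $\tau=1$ and any $s\in[p^{-1/4},c]$, there is a market with two coupling constraints and*
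$$\mathbb P(\pm Y\ge s)\ge e^{-Cps^4}.$$

*(ii) For serial sampling and any $\tau\ge1$, there is a market with*
$$\mathbb P\big(\pm Y\ge c\,p^{-1/4}/\log p\big)\ge c .$$

*(iii) For serial sampling and any $\tau\in[1,\sqrt{p/2}]$, there is a market with one coupling constraint and*
$$\mathbb P\big(\pm Y\ge\tau/(2\sqrt p)\big)\ge1/5 .$$

*Proof.* In parts (i) and (ii) we use the aggregators (8), and write $H^k=\sum_ih_i^k$.

**(i)** Take $q=2$ and $a=\gamma=1$, so that $\sigma=1/(2p)$. Let the operator be scalar, with

$$A_0x_0=(x_0,0),\qquad r_0=\mathbb I_{\{0\}},\qquad Q_0=8\sigma,\qquad x_0^0=-51/\sigma .$$

Then $\Gamma^2\le8\cdot51^2+10$. For $p\ge4$, Assumption 3 holds with $\kappa=1/4$, because

$$\|\Delta\|_\Xi^2=\|A\Delta\|^2+\sum_{i\ge1}\|A_i\Delta_i\|^2\le5\Delta_0^2+\big(\tfrac54p+1\big)\sum_{i\ge1}\|\Delta_i\|^2 .$$

Let $\omega=0$. Then $f^0=-50$. For $k\ge1$ we have $x_0^k=0$ and $\lambda_f^k=\sigma(\sum_{l<k}H^l+2H^k)\ge0$, so $f^k\ge1$. By (9), $v_i^\infty=\xi_iv^+$, where $\xi_i=1$ exactly when $i\in\iota_0$. These are independent fair signs.

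Choose an admissible $\ell\in[20s,40s]$. By the standard entropy bound for binomial coefficients, each possible value of $\delta$ in $[-\frac12,\frac12]$ has probability at least $(2p)^{-1/2}e^{-p\delta^2}$. These values are $2/p$ apart, so each interval in (10) contains at least $20\sqrt p-1$ of them. Hence $\mathbb P(\mathcal G_\pm)\ge2e^{-p\ell^4/25}$. Lemma 8 gives the claim.

**(ii)** Under serial sampling, the price must stay low until about half of the aggregators have been drawn, and then rise abruptly. We let the operator generate this signal.

*The operator.* First let $\tau=1$, so that $\sigma=p^{-2}$. Take $x_0\in\mathbb R^{q-1}$ and

$$r_0=0,\qquad Q_0=\sigma\,\mathrm{Id},\qquad A_0x_0=(Sx_0,0),\qquad S=\operatorname{diag}(\sin\varphi_j),$$

with angles $\varphi_j\in(0,\pi/6]$ chosen below. Since $\|\Delta\|_\Xi^2\le\frac12\|\Delta_0\|^2+2p\sum_{i\ge1}\|\Delta_i\|^2$, Assumption 3 holds with $\kappa=1/4$ for $p\ge3$.

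Let $\omega=0$ and $X^k=\sigma x_0^k$. The algorithm gives $y_f^0=SX^0$ and

$$X^{k+1}=X^k-Sy_f^k,\qquad y_f^{k+1}=y_f^k+S(2X^{k+1}-X^k)+\eta_ka,$$

where $\eta_k=(H^{k+1}-H^k)/p+H^{k+1}/p^2$.

In a coordinate with angle $\varphi$, the homogeneous recursion has eigenvalues $e^{\pm\mathrm i\varphi}\cos\varphi$. Started from $(X,y)=(1,\sin\varphi)$, its $y$-component is

$$u_k(\varphi):=\cos^k\varphi\,\sin((k+1)\varphi).$$

Started from $(0,1)$, its $y$-component is $\cos^{k-1}\varphi\,\cos((k+1)\varphi)\in[-1,1]$. Both formulas follow by checking $k=0,1$. Since $\|a\|=1$,

$$\Big|f^k-\gamma-\sum_ja_jX_j^0u_k(\varphi_j)\Big|\le Z^k:=\sum_{l<k}|\eta_l|. \tag{13}$$

*The signal.* Let $n$ be the even integer nearest to $p\log2$. Put $\epsilon_0=10^{-7}$ and $P_k=\mathbb P(\mathrm{Bin}(k,\frac12)<n/2)$. The sequence $(P_k)$ is non-increasing. By the central limit theorem, there is an absolute $\epsilon_1>0$ such that, for large $p$,

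$$P_k\ge\tfrac12+3\epsilon_1\quad(k<n-\epsilon_0\sqrt p),\qquad P_k\le\tfrac12-3\epsilon_1\quad(k>n+\epsilon_0\sqrt p).$$

Lemma 10 in Appendix B provides angles $\varphi_j$ and weights $c_j>0$ with $\bar c=\sum_jc_j\le1+2\log p$ and

$$\Big|\sum_jc_ju_k(\varphi_j)-P_k\Big|\le2\epsilon_1\qquad(k\ge k_1),$$

where $k_1$ is an absolute constant. Set $a_j=\sqrt{c_j/\bar c}$ and $X^0=-2\gamma\bar c\,a$.

Call round $k$ *exceptional* if $k<k_1$ or $|k-n|\le\epsilon_0\sqrt p$. For large $p$ there are at most $3\epsilon_0\sqrt p$ such rounds, all before round $p$. In the other rounds, (13) gives

$$f^k\le-2\epsilon_1\gamma+Z^k\quad(k<n),\qquad f^k\ge2\epsilon_1\gamma-Z^k\quad(k>n). \tag{14}$$

*The feedback.* Suppose that $\epsilon_1\gamma\ge26$. Since $|\eta_l|\le2/p$, we have $Z^p\le2$. So in non-exceptional rounds, $f^k\le-50$ for $k<n$ and $f^k\ge1$ for $n<k\le p$.

Let $p+\Theta_i$ be the first round $k\ge p$ in which aggregator $i$ is drawn. Since $\mathbb E\Theta_i<p$, the event

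$$\mathcal E=\Big\{p^{-2}\sum_i\Theta_i\le\epsilon_1\gamma\Big\}$$

has probability at least $1-1/(\epsilon_1\gamma)$. If $f^l\ge1$ for $p\le l<k$, then by (9) each $h_i$ drops to zero at its first activation in these rounds and stays there. Consequently $Z^k\le3+p^{-2}\sum_i\Theta_i$. By (14) and induction, $f^k\ge1$ for all $k\ge p$ on $\mathcal E$.

*The imbalance.* Put $\xi_i=1$ if $i$ is drawn before round $n$, and $\xi_i=-1$ otherwise. On $\mathcal E$, (9) shows that $v_i^\infty=\xi_iv^+$ unless $i$ is drawn in an exceptional round. Choose an admissible $\ell\in[p^{-1/4},2p^{-1/4}]$. On $\mathcal E$,

$$\frac1p\sum_i\|v_i^\infty-\xi_iv^+\|^2\le120\,\epsilon_0\,p^{-1/2}\le(\ell/200)^2 .$$

We use the occupancy limit theorem of Weiss [18]. If $n$ balls are thrown independently and uniformly into $p$ boxes, with $n/p\to t\in(0,\infty)$, then the number $U$ of empty boxes satisfies

$$p^{-1/2}(U-\mathbb EU)\Rightarrow\mathcal N\big(0,\ e^{-t}-(1+t)e^{-2t}\big).$$

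Here $\delta=1-2U/p$ and $\mathbb EU=p/2+O(1)$. Hence $\sqrt p\,\delta\Rightarrow\mathcal N(0,1-\log2)$.

The interval $\sqrt p\,[\ell^2/10,\ell^2/5]$ lies in $[0.1,0.8]$ and has length at least $0.1$. For each sign and large $p$, the second condition in (10) therefore has probability at least $3\epsilon_2$, for an absolute $\epsilon_2>0$. Fix $\gamma=\epsilon_1^{-1}\max\{26,\epsilon_2^{-1}\}$. Then $\mathbb P(\mathcal G_\pm)\ge2\epsilon_2$, and Lemma 8 gives

$$\mathbb P(\pm Y\ge p^{-1/4}/20)\ge\epsilon_2 .$$

*Normalisation.* So far, $\Gamma^2\le4\gamma^2\bar c^2+10=O(\log^2p)$. With $t=1/\log p$, replace $r_i$ by $t^2r_i(\cdot/t)$ and $x^0$ by $tx^0$. This multiplies all iterates and $\Gamma$ by $t$, and proves the claim for $\tau=1$. For $\tau>1$, divide $A$, $R$ and $Q$ by $\tau$ and multiply $\sigma$ by $\tau$. The iterates, the norm $\|\cdot\|_W$ and $\kappa$ are unchanged.

**(iii)** Take a trivial operator, with $A_0=0$, $r_0=0$ and $x_0^0=0$. Take $b=0$, $\Phi=0$ and scalar aggregators with

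$$r_i(x_i)=6x_i+\mathbb I_{[0,1]}(x_i),\qquad A_i=1,\qquad x_i^0=1 .$$

Then $\sigma=\tau/p^2$, $\Gamma\le1$ and $\sigma\Xi\preceq(\tau^2/p)Q\preceq Q/2$. Whenever $y^k\ge-5$, the active aggregator moves to $0$.

Let $U^k$ be the number of aggregators not drawn before round $k$. The process

$$\hat\lambda^k=\sigma\Big(\sum_{l<k}U^l+p(U^k-p)\Big)$$

is a martingale, with limit $\hat\lambda^\infty=\sigma\sum_{j=1}^p(j\Theta'_j-p)$. Here the holding times $\Theta_j'=\#\{k:U^k=j\}$ are independent and geometric with mean $p/j$. The martingale is dominated by a square-integrable variable, and

$$\operatorname{Var}\hat\lambda^\infty=\frac{\tau^2(p-1)}{2p^2}\le\frac14 .$$

By Doob's inequality, $\sup_k|\hat\lambda^k|\le5$ with probability at least $0.99$. On this event, induction gives $y^k\ge\lambda^k=\hat\lambda^k\ge-5$ for all $k$, and so $Y=\hat\lambda^\infty$.

The variables $j\Theta_j'/p$ have uniformly bounded third moments. Lyapunov's central limit theorem gives

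$$\frac{\sqrt p}\tau\,\hat\lambda^\infty=p^{-1/2}\sum_{j=1}^p\Big(\frac{j\Theta_j'}p-1\Big)\Rightarrow\mathcal N(0,\tfrac12).$$

The claim follows because $\mathbb P(\mathcal N(0,\frac12)\ge\frac12)>0.23$. ∎

**Remark 1.** Part (i) with $\omega=0$ shows that individual allocations need not concentrate: each $v_i^\infty$ is decided by a fair coin. Corollary 7 shows that individual net costs nevertheless do.

**Remark 2.** The convergence theory of [1] depends on the sampling only through the probabilities $\mathbb P(\{i,j\}\subseteq\mathcal I)$. Concentration requires more. In part (i), take $\omega=0$ and $p$ even. Activate the odd-numbered aggregators by independent fair coins. Let one further coin decide whether all even-numbered aggregators copy their predecessors or all do the opposite.

The activations are pairwise independent, so $P$ and $\Xi$ are unchanged. Yet the Lipschitz statistic $\frac1p\sum_j|\alpha_{2j}^\infty-\alpha_{2j-1}^\infty|$ equals $0$ or $1$, each with probability $1/2$. Thus the dependence on $\chi$ in Theorem 6 cannot be removed.

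## 6 Conclusion

The limit of the random block coordinate method is concentrated whenever each random block is small and has a small immediate effect on the prices. Uniqueness of the solution is not needed. For serial sampling and $1\le\tau\le\sqrt{p/2}$, the worst-case fluctuation of a limiting price is of order $p^{-1/4}+\tau p^{-1/2}$, up to a logarithm in the first term.

The lower bounds are worst-case statements, and their instances depend on $p$. The construction in Theorem 9(ii) also uses a number of constraints that grows with $p$. We do not know whether its logarithm can be removed, or whether serial sampling has a better exponent when the number of constraints is fixed. The accelerated step size policy of [1] is not covered here.

## Appendix A. Proof of Lemma 1

If $|X|\le1$, then $e^X\le1+X+X^2$, and so $\log\mathbb Ee^{X-\mathbb EX}\le\mathbb EX^2$.

Suppose that finitely many numbers $G_j$ satisfy $|G_j-G_{j'}|\le t_j+t_{j'}$, with $t_j\in[0,1]$. The intervals $[G_j-t_j,G_j+t_j]$ meet pairwise, so they have a common point. Subtracting this point shows that, for any random index $\jmath$,

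$$\log\mathbb Ee^{G_\jmath-\mathbb EG_\jmath}\le\mathbb E\,t_\jmath^2. \tag{15}$$

First consider a single group. If at most one block is drawn, apply (15), giving weight $0$ to the empty draw. This yields $\chi=1$.

Next suppose that $l\le n/2$ of the $n$ blocks in the group are drawn uniformly. Reveal them one at a time, in uniformly random order. Given the past, let $G_j$ be the conditional mean of $G$ when the next block is $j$. The transposition of $j$ and $j'$ maps one conditional law to the other, and changes the drawn set at most in $\{j,j'\}$. Hence $|G_j-G_{j'}|\le t_j+t_{j'}$.

By (15), each of the $l$ martingale increments contributes at most $\frac2n\sum_it_i^2$ to the logarithmic moment. The total is at most $2\sum_i\pi_it_i^2$. If $l>n/2$, apply this argument to the complement of the drawn set.

For several independent groups, integrate them out one at a time. Partial averages of $G$ satisfy the same Lipschitz condition, and the bounds add. ∎

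## Appendix B. Construction of the price signal

**Lemma 10.** *Let $n\ge2$ be even and let $\epsilon>0$. There are finitely many $\varphi_j\in(0,\pi/6]$ and $c_j>0$ with $\sum_jc_j\le1+2\log n$ such that, for all $k\ge0$,*

$$\Big|\sum_jc_ju_k(\varphi_j)-\mathbb P\big(\mathrm{Bin}(k,\tfrac12)<n/2\big)\Big|\le\epsilon+3\big(\sqrt3/2\big)^k .$$

*Proof.* From $e^{\mathrm i\varphi}\cos\varphi=(1+e^{2\mathrm i\varphi})/2$ we obtain

$$u_k(\varphi)=\mathbb E\sin\big((2\,\mathrm{Bin}(k,\tfrac12)+1)\varphi\big).$$

For odd integers $l$, Dirichlet's integral gives $\frac2\pi\int_0^{\pi/2}\frac{\sin l\varphi}{\sin\varphi}\,d\varphi=\operatorname{sign}l$. Put

$$w(\varphi)=\frac2\pi\,\frac{1-\cos n\varphi}{\sin\varphi}\ge0 .$$

For odd $l>0$, the product formula for $\sin l\varphi\cos n\varphi$ gives

$$\int_0^{\pi/2}w(\varphi)\sin l\varphi\,d\varphi=\tfrac12\big(1-\operatorname{sign}(l-n)\big).$$

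Taking expectations, we find $\int_0^{\pi/2}wu_k=\mathbb P(\mathrm{Bin}(k,\frac12)<n/2)$.

Since $w(\varphi)\le\min\{n^2\varphi/2,\ 2/\varphi\}$, we have $\int_0^{\pi/2}w\le1+2\log n$. On $[\pi/6,\pi/2]$ we have $w\le8/\pi$ and $|u_k|\le(\sqrt3/2)^k$. Discarding that interval therefore costs at most $3(\sqrt3/2)^k$.

Partition $(0,\pi/6]$ into intervals. Let $c_j$ be the integral of $w$ over the $j$-th interval, and let $\varphi_j$ be its right endpoint. Choose the first interval so short that $2c_1\le\epsilon/2$. On $[\varphi_1,\pi/6]$ we have $|u_k'|\le(2k+1)\cos^{k-1}\varphi_1$, which is bounded uniformly in $k$. A sufficiently fine partition of this remaining interval thus makes the total quadrature error at most $\epsilon$ for every $k$. ∎
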